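# Random null spaces, Gaussian mixtures, and the memory–precision bound for noiseless Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound moments of Gaussian averages over the null space of a Gaussian matrix, using an exact representation by mixtures of isotropic Gaussians. This gives a short proof of a theorem of OpenAI: a one-pass learner with $M=o(d^2)$ bits of memory and a deterministic horizon needs $\Omega(d\log(1/\epsilon))$ noiseless standard Gaussian observations to estimate a uniformly random unit vector in $\mathbb R^d$ to angular error $0<\epsilon\le1/10$ with probability at least $2/3$. The same proof gives the lower bound $(2-o(1))\,d\log(1/\epsilon)$ as $d\to\infty$. The constant $2$ is attained when $\epsilon\to0$ and $\log(1/\epsilon)=o(d)$.

**Contents**

1. Introduction
2. Gaussian lengths and exact observations
3. Gaussian averages over a random null space
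4. Rounded Kaczmarz iteration and the leading constant

## 1 Introduction

A block of exact linear equations confines an unknown vector to a translate of a random null space. A learner with finite memory cannot keep that translate. It can only select one of finitely many ways to continue, and the value of its selection is governed by averages of finitely many functions over the null space. We estimate these averages with Gaussian priors, for which the relevant conditional laws can be computed exactly.

Let $G$ be a standard Gaussian vector in $\mathbb R^d$, and let $m$ be an even integer with $4\le m\le d/4$. For Borel $f:\mathbb R^d\to[0,1]$, put

$$
\Phi(f)=\sup_{z\in\mathbb R^d,\ r>0}\ r^m\,\mathbb E f(z+rG). \tag{1}
$$

If $f(s)$ is the chance of success at signal $s$, then $\Phi(f)$ measures success against every isotropic Gaussian prior, with a discount for narrow priors.

We answer two questions about $\Phi$. The first is how large an average of $f$ over the null space of $m$ Gaussian rows can be. Lemma 3.1 bounds its $m$th moment in terms of $\Phi(f)$. The second is how much $\Phi$ can grow when these rows and their exact labels are used to select one of $N$ functions. Proposition 3.2 bounds the growth by an explicit factor times $N^{1/m}$.

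The application is to the finite-state experiment of Section 2.2. The signal is uniform on the unit sphere, and the learner reads at most $T$ independent standard Gaussian features with their exact labels. Suppose it retains $M$ bits and reaches angular error at most $\epsilon\le1/10$ with probability at least $2/3$. For $M=o(d^2)$, Theorem 2.2 gives

$$
T\ge(2-o(1))\,d\log(1/\epsilon),
$$

uniformly in $\epsilon$. This contains the main theorem of [4, Theorem 2.4], with any constant $c<2$. Corollary 2.3 recovers the tradeoff for arbitrary $M$ in [4, Corollary 2.5]. The density, cap-domination and Riesz estimates of [4] are neither used nor reproved.

### 1.1 Earlier proofs and borrowed methods

Sharan, Sidford, and Valiant [9] adapted Raz's branching-program method [8] to regression. For labels with uniform noise of half-width $2^{-d/5}$ and at most $d^2/4$ bits, they showed that accuracy $d^{-r}$ requires $\Omega(d\log r)$ samples when $r\le O(d/\log d)$. They asked whether the $O(d\log(1/\epsilon))$ sample cost of the randomized Kaczmarz method is optimal under bounded memory.

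The bound $\Omega(d\log(1/\epsilon))$ for exact labels and subquadratic memory is due to OpenAI, who gave several proofs [2–7]. Those in [3, 5, 7] use conditional information and localization. Two other routes are closer to ours.

The first, in [2] and [4, Section 3], propagates bounds on the mass of balls backward through the stream. It covers tubes by balls, integrates inverse Gram determinants, constructs a density for the exact labels, and bounds the volume of the label set.

The second, in [6], is the closest. It tests success on subspheres, conditions on a block, and takes moments of averages over the residual subsphere. The conditional law of a direction in a random subspace is dominated, up to an exponential factor, by two comparison laws. Each block consumes two dimensions of the test sphere, so a count of terminal states is needed to show that the dimensions last. The resulting bound is $T\ge2^{-16}d\log_2(1/\epsilon)$.

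We take the following ideas from these works:

- backward induction on scale-weighted success, with stopping indices counted inside each block [2, 4];
- paying $N^{1/m}$ for a choice among $N$ states by using an $m$th moment [2, 4, 6];
- conditioning on a block and averaging over its null space [6];
- expanding a moment into independent copies and orthogonalizing them in turn [9, Section 7].

What we add is the choice of tests in (1), the exact mixture identity (4), the splitting of the signal in Proposition 3.2, and a passage back to the sphere through a thin shell. To our knowledge the leading constant $2$ is also new. No result of [2–9] is used as an input.

### 1.2 How the argument runs

Draw standard Gaussian vectors one after another in the same random subspace. Given the earlier vectors, the next one is standard Gaussian along their span. Across the span it is Gaussian with a smaller, random variance. Such a law is a mixture of isotropic Gaussians on all of $\mathbb R^d$, which are exactly the tests in (1). The moment bound therefore reduces to one negative moment of a chi variable, and the family of tests is the same after every block.

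The cost of this choice is that the signal leaves the sphere. We return to it by rewarding the learner only when the signal lies in a thin shell around the sphere, and letting the thickness tend to zero.

| Route | Tests | Moment step | Further steps for $M=o(d^2)$ |
|---|---|---|---|
| [2], [4, §3] | Balls | Tube covers, Gram determinants, label density | Label volume; full-data bound |
| [6] | Subspheres | Domination by two comparison laws | Dimension budget; terminal count; full-data bound |
| This paper | Isotropic Gaussians | One identity in law | Thin-shell limit |

Section 2 records standard Gaussian facts and the model. Section 3 proves the lower bounds. Section 4 shows that the constant $2$ cannot be increased.

## 2 Gaussian lengths and exact observations

Norms are Euclidean and logarithms are natural. We write $P_F$ for orthogonal projection onto a subspace $F$, and $\chi_n$ for a variable distributed as the length of a standard Gaussian vector in $\mathbb R^n$.

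### 2.1 Lengths and small balls

**Lemma 2.1 (Standard Gaussian facts).** *Let $G$ be standard Gaussian in $\mathbb R^n$.*

*(a) For even $a$ with $2\le a<n$, we have $\mathbb E\chi_n^{-a}=1/\big((n-2)(n-4)\cdots(n-a)\big)$.*

*(b) For $1\le m<n$, the ratio $\tau=\|(G_1,\dots,G_{n-m})\|/\|G\|$ is independent of $\|G\|$, and $\tau\|G\|$ has the law of $\chi_{n-m}$.*

*(c) For $z\in\mathbb R^n$ and $t>0$, we have $\mathbb P\{\|z+G\|<t\}\le\mathbb P\{\|G\|<t\}$.*

*(d) For $n\ge16$, the density $\psi$ of $\|G\|^2/n$ is continuous and satisfies $\psi(1)\ge1$.*

*Proof.* Part (a) is the gamma integral $\mathbb E\chi_n^{-a}=2^{-a/2}\Gamma((n-a)/2)/\Gamma(n/2)$. In (b), $\tau$ depends only on the direction of $G$.

Part (c) is a case of Anderson's inequality [1]. To prove it, rotate $z$ onto the first axis and condition on the other coordinates. Among intervals of a given length, the centered one has the largest standard normal mass.

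For (d), the gamma density gives $\psi(1)=(x/e)^x/\Gamma(x)$ with $x=n/2\ge8$. Stirling's bound $\Gamma(x)\le\sqrt{2\pi/x}\,(x/e)^xe^{1/(12x)}$ shows that this is at least one. ∎

### 2.2 The finite-state experiment

We use the model of [4, Section 2.2]. The signal $S$ is uniform on the unit sphere of $\mathbb R^d$, where $d\ge2$. The features $X_1,X_2,\dots$ are independent standard Gaussian vectors, independent of $S$, and the labels are $Y_t=\langle X_t,S\rangle$.

The learner reads the pairs $(X_t,Y_t)$ once, in order, and holds one of at most $2^M$ states at each index. Its next state and its decision to stop may depend arbitrarily on the index, the present state, the present pair, and fresh randomness. It may stop at index $0$, and it must stop by a deterministic horizon $T$. It then outputs a unit vector $\hat S$ whose Borel law is determined by the final state and the stopping index. The rules may depend on $d$, on $\epsilon$, and on a shared random seed. The seed and the initial state are jointly independent of the signal and the features.

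The whole experiment is assumed jointly measurable. For almost every seed, the transition probabilities, after averaging over fresh randomness, are measurable in the completion of $\gamma_d(dx)\,dy$, where $\gamma_d$ is standard Gaussian measure. The *success probability* is $\mathbb P\{\arccos\langle\hat S,S\rangle\le\epsilon\}$.

**Theorem 2.2 (Precision bound for subquadratic memory).** *Let $M(d)=o(d^2)$. There is a sequence $\eta(d)\to0$, depending only on the memory sequence, such that for all sufficiently large $d$ and every $0<\epsilon\le1/10$, a learner with success probability at least $2/3$ satisfies*

$$
T\ge(2-\eta(d))\,d\log(1/\epsilon).
$$

*The dimension threshold also depends only on the memory sequence.*

A learner that succeeds with probability at least $2/3$ at every unit signal also does so on average, so the theorem covers it.

**Corollary 2.3 (Arbitrary memory).** *For $d\ge16$, $M\ge0$ and $0<\epsilon\le1/10$, a learner with success probability at least $2/3$ satisfies*

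$$
T\ge10^{-4}\,\frac{d\log(1/\epsilon)}{1+M/d^2}.
$$

Both are proved in Section 3.4.

### 2.3 Continuous rules and shared randomness

A *node* consists of an index, a state, and a flag that marks it as *active* or *terminal*. We regard the decision to stop at index $t$ as part of the $t$th transition, or as part of initialization if $t=0$. For a fixed seed, each active node $a$ has a probability vector $K_a(x,y)$ on the nodes with the next index, and each terminal node $a$ has an output law $Q_a$. All nodes with index $T$ are terminal.

Call a learner *continuous* if it has no shared seed, its initial node is fixed, and every $K_a$ is continuous on $\mathbb R^d\times\mathbb R$.

**Lemma 2.4 (Continuous rules suffice).** *For fixed $d,M,T,\epsilon$, an upper bound on the success probability of all continuous learners holds for all learners.*

*Proof.* Conditioning on the seed and the initial node does not change the law of the signal and features, so we may fix both. Every pair $(X_t,Y_t)$ has the same law $\nu$. This law is absolutely continuous with respect to $\gamma_d(dx)\,dy$, because $\langle x,S\rangle$ has a density for $x\ne0$. Hence each $K_a$ is $\nu$-measurable.

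Approximate $K_a$ in $L^1(\nu)$ by a continuous vector-valued function. Then compose with the nearest-point projection onto the probability simplex, which is Lipschitz and fixes $K_a$. There are finitely many nodes, so for any $\eta>0$ we obtain continuous probability vectors $\tilde K_a$ with

$$
\sum_a\int\|K_a-\tilde K_a\|_{\ell^1}\,d\nu\le\eta .
$$

Run both learners on the same data, and couple their transitions maximally while their nodes agree. The probability that they first separate on leaving $a$ is at most the $a$th summand. Their success probabilities thus differ by at most $\eta$. ∎

### 2.4 A full-data bound

The next lemma is needed only for Corollary 2.3. Its reflection argument comes from [2] and [4, Lemma 2.7].

**Lemma 2.5 (Reflection).** *If $\epsilon\le1/10$ and the success probability is at least $2/3$, then $T\ge d/4$.*

*Proof.* Let $P$ project onto the span of $X_1,\dots,X_T$, and put $S'=2PS-S$. Given the features, $S'$ is uniform and produces the same labels as $S$. Thus $(\hat S,S')$ and $(\hat S,S)$ have the same law. With probability at least $1/3$, both $S$ and $S'$ lie within distance $\epsilon$ of $\hat S$, and then $\|S-PS\|\le\epsilon$. Consequently

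$$
T/d\ge\mathbb E\|PS\|^2\ge(1-\epsilon^2)/3\ge1/4. \qquad ∎
$$

## 3 Gaussian averages over a random null space

Fix an even integer $m$ with $4\le m\le d/4$. It serves as the block length, the moment order, and the exponent in (1). Put

$$
\kappa=\exp\!\Big(\frac{m^2}{2(d-3m)}\Big)\ \ge\ \Big(1+\frac m{d-3m}\Big)^{m/2}. \tag{2}
$$

Let $X$ be an $m\times d$ standard Gaussian matrix, and let $\Pi$ project onto $\ker X$, which has dimension $d-m$ almost surely. The letter $G$ always denotes a fresh standard Gaussian vector in $\mathbb R^d$.

### 3.1 The mixture identity and the moment bound

**Lemma 3.1 (Null-space moment).** *For Borel $f:\mathbb R^d\to[0,1]$, $z\in\mathbb R^d$ and $r>0$,*

$$
\mathbb E_X\big[\big(\mathbb E_G f(z+r\Pi G)\big)^m\big]\le\big(\kappa\,r^{-m}\Phi(f)\big)^m .
$$

*Proof.* Let $U_i=\Pi G_i$, where $G_1,\dots,G_m$ are independent copies of $G$. The left side equals $\mathbb E\prod_{i=1}^m f(z+rU_i)$. By removing the factors from last to first, it suffices to show that for $0\le j<m$,

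$$
\mathbb E\big[f(z+rU_{j+1})\mid U_1,\dots,U_j\big]\le\kappa\,r^{-m}\Phi(f). \tag{3}
$$

Let $F=\operatorname{span}(U_1,\dots,U_j)$ and $n=d-j$, so that $\dim F^\perp=n$ almost surely. Let $\tau\in(0,1]$ be an independent copy of the ratio in Lemma 2.1(b). We claim that, given $U_1,\dots,U_j$,

$$
U_{j+1}\ \overset{\text{law}}{=}\ P_FG+\tau P_{F^\perp}G. \tag{4}
$$

Given also $X$, the vector $U_{j+1}$ is standard Gaussian on $\ker X$, which contains $F$. So its component in $F$ is standard Gaussian on $F$, and the length of its component in $F^\perp$ is an independent $\chi_{n-m}$. This description does not involve $X$. By Lemma 2.1(b), it also describes the right side of (4).

Appending either side of (4) to $(U_1,\dots,U_j)$ therefore gives the same law for the Gram matrix. Both extended tuples have laws invariant under $O(d)$. Such a law is determined by the law of the Gram matrix, because tuples with equal Gram matrices differ by an orthogonal map. This proves (4).

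Given $F$ and $\tau$, the right side of (4) has covariance $(1-\tau^2)P_F+\tau^2I$. It can thus be written as $W+\tau G$, where $W$ is an independent centered Gaussian vector with covariance $(1-\tau^2)P_F$. Condition on $W$ and apply (1) with center $z+rW$ and scale $r\tau$. The left side of (3) is then at most $r^{-m}\Phi(f)\,\mathbb E\tau^{-m}$. Finally, parts (a) and (b) of Lemma 2.1 give

$$
\mathbb E\tau^{-m}=\frac{\mathbb E\chi_{n-m}^{-m}}{\mathbb E\chi_n^{-m}}=\prod_{i=1}^{m/2}\Big(1+\frac m{n-m-2i}\Big)\le\kappa ,
$$

since every denominator in the product exceeds $d-3m$. ∎

### 3.2 One block of exact labels

Lemma 3.1 concerns a null space through a fixed point, whereas the labels select a translate that depends on $X$. We represent this translate by a random point whose conditional density is at most $d^{d/2}$ times a density that does not depend on $X$. That factor is paid inside the $m$th moment, where it is cheap.

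**Proposition 3.2 (One block).** *Let $f_1,\dots,f_N:\mathbb R^d\to[0,1]$ be Borel, and let $R_1,\dots,R_N$ be nonnegative Borel functions of $(X,y)\in\mathbb R^{m\times d}\times\mathbb R^m$ with sum one. Then*

$$
f(s)=\mathbb E_X\sum_{w=1}^N R_w(X,Xs)f_w(s)
$$

*satisfies $\Phi(f)\le2\kappa\,(d^{d/2}N)^{1/m}\max_w\Phi(f_w)$.*

*Proof.* Fix $z$ and $r$, and put $\rho=\sqrt{1-1/d}$. Given $X$, draw a centered Gaussian vector $Z$ with covariance $I-\rho^2\Pi$. Then $Z+\rho\Pi G$ is standard Gaussian and independent of $X$. The labels of the signal $z+rZ+r\rho\Pi G$ are $X(z+rZ)$, which do not involve $G$. Writing

$$
A_w(X,u)=\mathbb E_G f_w(z+ru+r\rho\Pi G),
$$

we obtain

$$
\mathbb Ef(z+rG)=\mathbb E\sum_wR_w\big(X,X(z+rZ)\big)A_w(X,Z)
\le\mathbb E\max_wA_w(X,Z)\le\Big(\sum_w\mathbb EA_w(X,Z)^m\Big)^{1/m}.
$$

The covariance of $Z$ has all its eigenvalues in $[1/d,1]$. Its conditional density is therefore at most $d^{d/2}$ times the standard Gaussian density. By Lemma 3.1,

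$$
\mathbb EA_w(X,Z)^m\le d^{d/2}\int\mathbb E_XA_w(X,u)^m\,\gamma_d(du)\le d^{d/2}\big(\kappa\,(r\rho)^{-m}\Phi(f_w)\big)^m .
$$

Since $\rho^m\ge1-m/(2d)\ge1/2$, the result follows. ∎

### 3.3 A terminal payoff on a thin shell

For $\delta>0$, let $D_\delta=\{s\in\mathbb R^d:1\le\|s\|^2\le1+\delta\}$. We need a terminal bound proportional to $\delta$, so that the thickness of the shell cancels later.

**Lemma 3.3 (Terminal payoff).** *For any probability law $Q$ on $\mathbb R^d$ and any $\epsilon>0$, the function*

$$
h(s)=\mathbf 1_{D_\delta}(s)\,Q\{u:\|u-s\|<\epsilon\}
$$

*satisfies $\Phi(h)\le\delta\,\kappa\,d^{\,1-m/2}\epsilon^{m-2}$.*

*Proof.* By averaging, we may take $Q$ to be a point mass at $u$. Fix the last $d-2$ coordinates of $z+rG$. Membership in $D_\delta$ confines the first two coordinates to a disc or annulus of area at most $\pi\delta$, and their density is at most $1/(2\pi r^2)$. Moreover, $h$ vanishes unless the last $d-2$ coordinates lie within distance $\epsilon$ of those of $u$. Lemma 2.1(c) and Markov's inequality give

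$$
\mathbb Eh(z+rG)\le\frac{\delta}{2r^2}\,\mathbb P\{r\chi_{d-2}<\epsilon\}
\le\frac\delta{2r^2}\Big(\frac\epsilon r\Big)^{m-2}\mathbb E\chi_{d-2}^{-(m-2)} .
$$

By Lemma 2.1(a) and (2), the last expectation is at most $(d-m)^{1-m/2}\le\kappa\,d^{\,1-m/2}$. ∎

### 3.4 Backward induction and the return to the sphere

**Proposition 3.4 (Success bound).** *Let $m$ be even with $4\le m\le d/4$, and put*

$$
\Lambda=\kappa\exp\!\Big(\frac{M+d\log d}{m}\Big).
$$

*For every $\epsilon>0$, a learner with $M$ bits and horizon $T$ has success probability at most $\epsilon^{m-2}\Lambda^{\lceil T/m\rceil+1}$.*

*Proof.* By Lemma 2.4, assume that the learner is continuous. It can then be started at any node and run on fresh pairs $(X_t,\langle X_t,s\rangle)$ for any $s\in\mathbb R^d$. Fix $\delta>0$. Let $f_a(s)$ be the probability that such a run from node $a$ ends with $\|\hat S-s\|<\epsilon$, multiplied by $\mathbf 1_{D_\delta}(s)$. Lemma 3.3 bounds $\Phi(f_a)$ at every terminal node.

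Start at an active node $a$ and supply $m$ rows, ignoring those that follow a stop. The run arrives at an active node $m$ indices later, or at a terminal node at one of the next $m$ indices. There are $N\le(m+1)2^M$ such nodes $w$. Taking $R_w$ to be the probability of arriving at $w$, we see that $f_a$ has the form in Proposition 3.2. The factor in that proposition is at most $\Lambda$, because $2^m(m+1)\le4^m\le d^{d/2}$.

Apply this backward through the $b=\lceil T/m\rceil$ blocks. As $\Lambda\ge1$, the initial node $a_0$ satisfies

$$
\Phi(f_{a_0})\le\Lambda^b\,\delta\kappa\,d^{\,1-m/2}\epsilon^{m-2}.
$$

Take $z=0$ and $r=d^{-1/2}$ in (1). Since $\kappa d\le\Lambda$, this gives

$$
\delta^{-1}\,\mathbb Ef_{a_0}(G/\sqrt d)\le\epsilon^{m-2}\Lambda^{b+1}. \tag{5}
$$

It remains to let $\delta$ tend to zero. Let $p_a(s)$ be the probability that the run from $a_0$ ends at the terminal node $a$. It is continuous in $s$ by dominated convergence. Hence

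$$
p(s)=\sum_ap_a(s)\,Q_a\{u:\|u-s\|<\epsilon\}
$$

is lower semicontinuous, and $f_{a_0}=\mathbf 1_{D_\delta}\,p$. In polar coordinates, with $\psi$ the density of $\|G\|^2/d$, the left side of (5) equals

$$
\frac1\delta\int_1^{1+\delta}\psi(x)\,\mathbb E\,p(\sqrt x\,S)\,dx .
$$

By Fatou's lemma and Lemma 2.1(d), its lower limit as $\delta\to0$ is at least $\psi(1)\,\mathbb Ep(S)\ge\mathbb Ep(S)$. Unit vectors at angle at most $\epsilon$ are at distance less than $\epsilon$, so $\mathbb Ep(S)$ is at least the success probability. ∎

*Proof of Theorem 2.2.* Put $L=\log(1/\epsilon)$. The success probability is at least $2/3>\epsilon$, so Proposition 3.4 gives $(m-3)L\le(T/m+2)\log\Lambda$. Multiplying by $2d/m$ yields

$$
2\Big(1-\frac3m\Big)dL\ \le\ (T+2m)\Big(\frac d{d-3m}+\frac{2d\,(M+d\log d)}{m^3}\Big). \tag{6}
$$

Let $\theta=(M+d\log d)/d^2$, which tends to zero, and let $m$ be the least even integer with $m\ge\theta^{1/4}d$. Then $m\to\infty$ and $m=o(d)$, so this choice is admissible for large $d$. The last fraction in (6) is at most $2\theta^{1/4}$. Hence $T+2m\ge(2-o(1))\,dL$. Since $L>1$, the term $2m$ is $o(dL)$. None of these error bounds depends on $\epsilon$ or on the learner's rules. ∎

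*Proof of Corollary 2.3.* Use (6) with $m=2\lfloor d/8\rfloor$, so that $m\ge4$ and $d/8\le m\le d/4$. The left side is at least $dL/2$. The last factor on the right is at most $4+1024(1+M/d^2)$. Lemma 2.5 gives $T+2m\le3T$. Thus $dL\le6168\,T\,(1+M/d^2)$. ∎

## 4 Rounded Kaczmarz iteration and the leading constant

The randomized Kaczmarz method [10] contracts the mean squared error by the factor $1-1/d$ at each Gaussian sample. This calculation appears, with real registers, in [2, Section 1.2]. Rounding places the method in the finite-state model.

**Proposition 4.1 (Matching learner).** *For $d\ge2$ and $0<\epsilon\le1/10$, there is a learner with $T=\lceil2d\log(4/\epsilon)\rceil$ and $M=O(d\log(d/\epsilon))$ that succeeds with probability at least $3/4$ at every unit signal.*

*Proof.* Put $z_0=0$, and let $z_t$ be a nearest point to

$$
z_{t-1}+\frac{Y_t-\langle X_t,z_{t-1}\rangle}{\|X_t\|^2}\,X_t
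$$

in the cubic grid of spacing $\epsilon/(2T\sqrt d)$. If $\Pi_t$ projects onto $X_t^\perp$, then for a unit signal $s$,

$$
z_t-s=\Pi_t(z_{t-1}-s)+\xi_t,\qquad\|\xi_t\|\le\epsilon/(4T).
$$

Every $z_t$ therefore lies in the ball of radius $3$, and a grid point in that ball takes $O(d\log(d/\epsilon))$ bits. Transitions that would leave the ball may be defined arbitrarily.

The recursion also gives $\|z_T-s\|\le\|\Pi_T\cdots\Pi_1s\|+\epsilon/4$. The projections are independent with mean $(1-1/d)I$, so

$$
\mathbb E\|\Pi_T\cdots\Pi_1s\|^2=(1-1/d)^T\le\epsilon^2/16 .
$$

By Markov's inequality, $\|z_T-s\|\le3\epsilon/4\le\sin\epsilon$ with probability at least $3/4$. On that event the output $z_T/\|z_T\|$ has angular error at most $\epsilon$. If $z_T=0$, output any unit vector. ∎

When $\epsilon\to0$ and $\log(1/\epsilon)=o(d)$, this learner has $M=o(d^2)$ and $T=(2+o(1))\,d\log(1/\epsilon)$. The constant $2$ in Theorem 2.2 therefore cannot be increased.
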